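\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\case}[1]{\medskip\noindent\textit{#1}}

\title{The Gap Heuristic over a Whole Solution:\\ $3h/2+O(1)$ Flips Remove All $h$ Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valenzano and Yang determined how many flips are needed to remove one gap from a pancake state. We determine, up to an additive constant, the worst-case number needed to remove all of them. Every state with $h$ gaps can be sorted in $3h/2+C$ flips, where $C$ is an absolute constant, and for every $h\ge2$ some state with $h$ gaps needs more than $3h/2$. The previous upper bound had leading coefficient $2$. We also obtain that the burnt pancake graph has diameter $3n/2+O(1)$. The proof uses a batching result from a recent preprint of Qin, Sun and Wang. We do not compute $C$.
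\end{abstract}

\section{Background}

This section fixes notation and places the result among earlier bounds.

\subsection{The Gap Heuristic}

A \textbf{state} $\pi$ is a permutation of $1,\dots,N$, read from the top of the stack and followed by a plate $N+1$. A \textbf{flip} reverses a prefix of $\pi$, and $h^*(\pi)$ is the least number of flips that sort $\pi$. Two neighbours, possibly including the plate, form a \textbf{gap} if they differ by more than $1$. The gap heuristic $h^G(\pi)$ counts the gaps \cite{Helmert}. The gaps divide the stack into \textbf{strips}.

The \textbf{exit distance} of an unsorted state counts the flips needed before one that takes $h^G$ below its present value. Building on Fischer and Ginzinger \cite{FG}, Valenzano and Yang \cite{VY} classified all states by exit distance. It is at most $2$, and it equals $2$ exactly on the hard FG states. Here an \textbf{FG state} has two or more strips, all descending, of length at least two, and in increasing order.

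That classification is exact for a single exit, but it does not say how often expensive exits can be forced. The corresponding quantity for a whole solution is
\[
W(h)=\max\{h^*(\pi): h^G(\pi)=h\},
\]
where $N$ is unrestricted. Fischer and Ginzinger proved $W(h)\le 2h$. We prove $W(h)=3h/2+O(1)$. Qin, Sun and Wang \cite{QSW} recently proved $h^*(\pi)\le(4/3+o(1))N$. Their bound is in terms of $N$, so it does not bound $W(h)$.

\subsection{Burnt Pancakes}

A \textbf{burnt pancake} $i$ has two ends $i^-$ and $i^+$, and a flip turns over every pancake that it moves \cite{GP}. We write $i$ when $i^-$ is uppermost and $\bar\imath$ otherwise. A bar over a word reverses it and turns over its letters. The goal is $1\,2\cdots n$. Let $d(P)$ be the distance from a stack $P$ to the goal, and let $g(n)$ be its maximum over stacks of $n$ pancakes.

Any order and orientation of $k$ intervals of a stack can be reached in $3k$ flips, by placing them from the bottom up. For $-I_n=\bar1\,\bar2\cdots\bar n$ and $n\ge2$,
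\begin{equation}\label{eq:minusI}
\lfloor 3(n+1)/2\rfloor\le d(-I_n)\le 3n/2+O(1).
\end{equation}
The lower bound is due to Cibulka \cite{Cibulka}. Heydari and Sudborough \cite{HS} proved $d(-I_n)\le 3(n+1)/2$ for $n\equiv3\pmod 4$ and $n\ge23$, and deleting pancakes gives the upper bound for all $n$. For general stacks, the best earlier bound known to us is $g(n)\le 2n-6$ for $n\ge16$ \cite{CB,Cibulka}.

The \textbf{goal edges} are the pairs $g_i=\{i^+,(i+1)^-\}$, and the two ends in such a pair are \textbf{partners}. Following \cite{CB}, a \textbf{clan} is an interval $\bar\imath\;\overline{i+1}\cdots\bar\jmath$ of the stack, or the reversal of one.

\section{Pieces and Operations}

In this section we insert goal edges while pretending that parts of the stack can be rearranged for free. The next section pays for the rearranging.

\subsection{Configurations}

A \textbf{configuration} is a set of \textbf{links} between ends that arranges the burnt pancakes into paths, called \textbf{pieces}. It represents every stack obtained by ordering and orienting the pieces. A link that is not a goal edge is a \textbf{gap link}, and the \textbf{size} of a piece is its number of gap links. Deleting the gap links leaves the \textbf{blocks}.

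An end is \textbf{free} if it is in no link, and \textbf{held} if it is in a gap link. We always keep $1^-$ and $n^+$ free, so every held end has a partner. An \textbf{edge} is a goal edge that is not yet a link. It is \textbf{held} if both its ends are held, and \textbf{mixed} if exactly one is. A \textbf{2-cycle} consists of two gap links whose four ends are joined by two edges. We often use the fact that goal edges alone cannot close a circle of pancakes.

Reading a piece from left to right, we call its free ends $u$ and $v$ and its gap links $e_1,\dots,e_k$. The link $e_i$ has left end $x_i$ and right end $y_i$. Thus $x_i$ and $v$ face right, while $y_i$ and $u$ face left. The edges at $x_1$ and $y_k$ are the \textbf{end edges}.

An edge is \textbf{crossing} if its ends lie on different pieces. Otherwise it is \textbf{inward}, \textbf{parallel} or \textbf{blocked}, according to whether its ends face each other, face the same way, or face away from each other. Inward edges are always held. A mixed parallel edge is an \textbf{inversion}.

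\subsection{Operations}

An \textbf{operation} takes at most three pieces in a prescribed order and orientation, possibly with other material between them, and applies flips. Normally each flip breaks a link and links the top end of the stack to the lower end of the broken link. The start and the finish are special.
\begin{itemize}
\item At the start, there are two options. The first flip may put whatever is on top onto the lower end of the broken link, without linking them. This end becomes free, and we say it is \textbf{anchored}. Alternatively, a prescribed free end is assumed to be on top and gets linked. We say it is \textbf{lifted}.
\item At the finish, there are also two options. The upper end of the last broken link may stay on top as a free end, which is \textbf{dropped}. Alternatively, the last flip is made directly above a free end and links it. This end is \textbf{covered}.
\end{itemize}
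Anchored and dropped ends are \textbf{born}, and lifted and covered ends \textbf{die}. These four words are their \textbf{roles}. All other free ends keep their neighbours in the stack.

Until Section~\ref{sec:clans} we use only three kinds of operation. Attach an imaginary link to each free end, and omit a first flip that is made at an imaginary link.
\begin{itemize}
\item A \textbf{split} flips at one gap link.
\item A \textbf{join} inserts one edge by flipping at the two links that it touches.
\item A \textbf{double} inserts both edges at a gap link that is not in a 2-cycle, by flipping at the three links involved in order.
\end{itemize}
A double is \textbf{held} if both its edges are. An operation is \textbf{reversible} if it is possible in both directions. Reversing it gives the same configuration, exchanges anchored with dropped, and exchanges lifted with covered. Part (b) below is a case of \cite[Lemma 5]{QSW}.

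\begin{lemma}\label{lem:ops}
\begin{enumerate}
\item[(a)] Every unblocked edge can be joined. Splits, and joins of crossing or inward edges, are reversible.
\item[(b)] Suppose a gap link is not in a 2-cycle, both its edges are unblocked, and one is crossing. Then there is a double at that link.
\item[(c)] If the join of a held edge drops an end whose edge is then an inversion, there is a held double inserting both edges.
\item[(d)] The end edges of a piece are unblocked, and they are not both inversions. After joining one of them, the gap links of each new piece are consecutive gap links of one old piece.
\item[(e)] If a free end has a held partner on its own piece, some held end of that piece has a crossing edge.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a split, orient the piece either way. For a crossing edge, put either piece first and orient both as required. For an inward edge $x_ay_b$ with $a<b$, flip at $e_a$ and then at $e_b$. The mirror image gives the other direction. For a parallel edge $x_ax_b$ with $a<b$, flip at $e_b$ and then at $e_a$. Here $e_b$ may be imaginary.

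(b) Let the three links be $f,e,f'$. Suppose $f'$ shares a piece with neither of the others. Take the join between $f$ and $e$. Put the piece of $f'$ last if that join finishes at $e$, and first if it starts at $e$. The case of $f$ is symmetric.

Otherwise $f$ and $f'$ share a piece that does not contain $e$. Orient it for starting at $f$. If $f'$ is below $f$, place the piece of $e$ above or below the shared piece. The flip at $e$ then leaves $f'$ alone or turns it over, and one choice works. If $f'$ is above $f$, it is turned over twice, so we succeed if it begins with the required orientation. If it does not, it is oriented for starting at $f'$ and has $f$ below it, so the opposite direction works.

(c) The dropped end is on top and its partner faces up, so one more flip inserts the edge.

(d) A blocked end edge, or the pair of edges $x_1v$ and $y_ku$, would close a circle of goal edges. Joining an end edge moves only a block with a free end, which gives the last assertion.

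(e) The minus end of the smallest pancake on the piece and the plus end of the largest have no partner on the piece. By hypothesis, at most one of them is free.
\end{proof}

\begin{lemma}\label{lem:cash}
Suppose a piece has positive size and none of its gap links is in a 2-cycle. Then some sequence of joins, none of them on an inversion, leads to a double. All the edges inserted touch gap links of this piece.
\end{lemma}
\begin{proof}
Join end edges that are not inversions, always continuing with a remaining part of positive size. Stop when this part has one gap link, or two gap links connected by an edge.

With one link, both edges are unblocked and one is crossing, by Lemma~\ref{lem:ops}(d). With two links, the edge between them is unblocked, since it cannot be $y_1x_2$. The other two held ends are not partners of each other. They cannot both be partners of the free ends either, since three edges on three blocks would close a circle. So one of them has a crossing edge. In both cases Lemma~\ref{lem:ops}(b) applies.
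\end{proof}

\section{Carrying Out Plans}

We now show that a suitably organized sequence of operations costs about $3/2$ flips per edge, less half a flip per double.

A \textbf{plan} starts by dividing a stack into $\lambda$ intervals, which are the initial pieces. It then performs successive \textbf{classes} of operations, where the operations of one class use disjoint sets of pieces. A \textbf{pairing} is a set of disjoint pairs of ends. The two ends of each pair must be born in the same class with different roles, and die in the same class with different roles. The idea of pairing ends with opposite roles, so that operations can be concatenated, comes from \cite[Lemma 3]{QSW}.

\subsection{From Plans to Flips}

We first state the batching result. A \emph{row} is a list of distinct links, each with one end marked as its output. It is executed by consecutive flips at these links, and each output must be the upper end when its link is reached. The listed links are removed, and the contacts made by all flips but the first become links. A row \emph{works} if some order and orientation of the pieces permits this.

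\begin{proposition}[{\cite[Proposition 9]{QSW}}]\label{prop:qsw}
Fix $M$, $R$ and $\varepsilon>0$, and let $n$ be sufficiently large. Consider pieces on $n$ burnt pancakes and at most $M$ successive classes of rows. Suppose each row lists at most $R$ links, and all listed links are distinct links of the initial pieces. Suppose that at the start of each class its rows work and use disjoint sets of pieces. Then, from some order and orientation of the initial pieces, the classes can be executed in succession with at most $\varepsilon n$ additional flips, each made at a boundary of the current pieces.
\end{proposition}

We need a version that allows long flip sequences. A \textbf{task} takes oriented pieces $X_1,\dots,X_r$ and applies any sequence of flips to the word $*_1X_1\cdots *_rX_r$. The stars stand for the material above and between these pieces and are never cut. The maximal star-free subwords of the result are the new pieces.

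\begin{lemma}\label{lem:tasks}
Fix $M$, $R$ and $\varepsilon>0$, and let $n$ be sufficiently large. Start with at most $n$ pieces, of any lengths. Consider at most $M$ classes of tasks, where each task uses at most $R$ pieces and the tasks of a class use disjoint sets of pieces. From some initial order and orientation, they can be executed with at most $\varepsilon n$ additional flips.
\end{lemma}
\begin{proof}
Replace each initial piece by a model path of $2^{9RM+2}$ pancakes. For a task, let slot $0$ be the position above the first star, and slot $i$ the position just below the star that is currently $i$-th. To flip in slot $i\ge1$ of the model, flip at a median one of the unused initial links in that slot. Model the task by the following row.
\begin{enumerate}
\item For each $i$, flip twice in slot $i$.
\item For each $i<r$, flip in slots $i+1,1,1,i+1$.
\item Use at most $3r$ flips to give the stars the order and orientations that the task gives them.
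\end{enumerate}
Each flip at worst halves the supply of unused links in a slot, so the supply lasts for $M$ classes. After the row, each of the $r+1$ slots holds one model piece. Let it represent the possibly empty word in the same slot after the task.

This row works in the prescribed arrangement of its pieces and in no other. Indeed, step 1 forces the orientation of each $X_i$ and leaves the arrangement of the pieces unchanged. Step 2 requires the flip in $X_{i+1}$ to turn $X_i$ over, so $X_i$ lies above $X_{i+1}$.

Apply Proposition~\ref{prop:qsw} to the model, adding idle pieces if necessary and rescaling $\varepsilon$. Replace model pieces by the words they represent, and rows by their tasks. The additional flips are at piece boundaries, so they carry over.
\end{proof}

\begin{theorem}\label{thm:exec}
Fix $M$ and $\varepsilon>0$, and let $n$ be sufficiently large. Consider a plan with $\lambda\le n$ initial pieces, at most $M$ classes and at most $4n$ operations, together with a pairing. Let $F$ be the number of flips in its operations, and $F'$ the number of unpaired lifted ends. Then a stack containing all the final links can be reached in $F+F'+3\lambda+\varepsilon n$ flips.
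\end{theorem}
\begin{proof}
We treat each pair as an extra link from its birth to its death. If an operation drops one end of a pair, we follow it at once by the operation that anchors the other. This creates the extra link. If an operation covers one end of a pair, its last flip brings the other end to the top, and we follow it by the operation that lifts that end. The operations of each class thus form \emph{chains}, possibly cyclic. We will choose the pairs so that the extra links do not interfere with the chains. Discarding a pair increases $F'$ by one. Fix a small $\theta>0$.

\case{Choosing the pairs.}
Group the pairs by the classes and roles of their ends, and discard groups with fewer than $\sqrt n$ pairs. In each remaining group, match the two kinds of end afresh by a uniformly random bijection.

Define a graph on the ends, before adding the pairs, as follows. Two ends are adjacent if at some time they are the free ends of one piece, or if both are free ends of the pieces of one operation, before or after it. The degree is bounded in terms of $M$. Now add the pairs, and explore a ball of fixed radius by exposing one pair at a time. Each exposed end has probability $O(n^{-1/2})$ of lying within bounded distance, in the original graph, of what has been explored. Hence we may fix the pairs so that only $o(n)$ operations are near a cycle of bounded length through a pair. The bound on the length may be any constant.

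Discard at most $\theta n+o(n)$ further pairs so that every chain is a path of $O(1/\theta)$ operations. Divide each class into $T$ successive subclasses, and give each chain an independent uniform subclass. Then discard each pair independently with probability $\theta$.

\case{Removing interference.}
Consider the start of a subclass, an operation $o$ in it, and a free end of one of its pieces that does not die in $o$. The \emph{trace} of this end crosses its extra link if there is one, then the piece so reached, then the extra link at the other end of that piece, and so on. The trace is \emph{bad} if it reaches a piece used in this subclass.

A trace crosses more than $\ell$ extra links with probability at most $(1-\theta)^\ell$. Only a bounded number of operations can be reached by a shorter trace, and this bound does not depend on $T$. Each of them from another chain has the subclass of $o$ with probability at most $1/T$. Reaching the chain of $o$ itself gives a short cycle through the first pair of the trace, because that pair is neither born nor killed in this chain.

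Choose $\ell$ and then $T$ large. For some outcome there are at most $\theta n$ bad traces. Discard the first pair of each. Discarding pairs only shortens traces and chains, so no bad trace remains.

\case{Executing the chains.}
Merge the pieces along the extra links that are present. Different chains of a subclass now use disjoint sets of merged pieces. Within a chain, pieces are connected only by the pairs that die in that chain.

Arrange the pieces of the first operation as prescribed, spending one flip if it needs an end lifted. Put the pieces of each later operation, in their prescribed order, below everything used earlier. The exception is its lifted piece, if any, which is attached to the previous covered end and reaches the top at the right moment. The chain is therefore a task on boundedly many merged pieces. Its output consists of the new merged pieces, which by induction are always paths.

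Apply Lemma~\ref{lem:tasks}, using $3\lambda$ flips for the initial arrangement. We discarded $O(\theta n)$ pairs, so a small $\theta$ gives the result.
\end{proof}

Suppose a plan of splits, joins and doubles inserts $J\le n$ edges and has $t$ doubles and $s$ splits. It has $Q=J-t+s$ operations, and $F+F'$ equals $J+Q$ minus the number of pairs. Births and deaths total $2Q$, and deaths exceed births by at most $2\lambda$. So there are at least $Q-\lambda$ births. If $U$ born ends are unpaired, we obtain
\begin{equation}\label{eq:cost}
F+F'\le \tfrac32n-\tfrac12t+\tfrac12(s+\lambda+U).
\end{equation}

\subsection{Pairing the Ends}

We build plans in \textbf{rounds}. A round runs at most $n$ \textbf{programs} on disjoint sets of pieces. A program is a possibly random sequence of boundedly many operations. Here and below, ``bounded'' means independently of $n$. An end is \textbf{old} if it was free before the round, and a \textbf{survivor} if it is born in the round and remains free. For a program, put
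\[
V=\#\text{dropped survivors}-\#\text{anchored survivors},\qquad
D=\#\text{lifted ends}-\#\text{covered ends}.
\]
A round of independent programs is \textbf{balanced} if no old end dies and the sums of $V$ and of $D$ have expectation zero. Rounds of splits, held joins and held doubles are always balanced.

We maintain a \textbf{pool} of free ends that contains equally many dropped and anchored ends from each class. A born end that is neither paired nor in the pool is \textbf{lost}. The next proof uses a random choice of scale to hide indices, a device that we recall from \cite{Dice}.

\begin{lemma}\label{lem:timing}
For any fixed $\varepsilon>0$ and large $n$, a balanced round can be scheduled in boundedly many classes so that at most $\varepsilon n$ ends are lost and the number of doubles is within $o(n)$ of its expectation.
\end{lemma}
\begin{proof}
Let programs have at most $\rho$ operations, and let $H$ be a large integer. For each program independently, choose $a$ uniformly from $\{1,\dots,H\}$ and $\tau_0$ uniformly from $\{1,\dots,H^{2H}\}$. Choose $\tau_j-\tau_{j-1}$ uniformly from $\{1,\dots,H^{a+j}\}$, and put the $j$-th operation in class $\tau_j$.

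We measure errors in total variation. Given all the differences, $\tau_i$ is within $O(1/H)$ of the law of $\tau_0$. Given $a$, the difference $\tau_j-\tau_i$ for $i<j$ is within $O(1/H)$ of uniform on $\{1,\dots,H^{a+j}\}$. Finally, $a+j$ is within $\rho/H$ of the law of $a$. So, up to $O(\rho/H)$, the laws of $\tau_i$ and of $(\tau_i,\tau_j)$ do not depend on the indices.

Every operation has one start and one finish. Hence, over all births, dropped ends outnumber anchored ends by $D$. Among ends that are born and die in the round, this difference is $D-V$. For each pair of birth and death classes, both differences of roles therefore have expectation zero, up to a total error $O(\rho^2n/H)$. When both differences vanish, the ends with those classes can be paired perfectly. Likewise, the survivors of each class are balanced in expectation up to this error, and can enter the pool.

There are boundedly many counts, each of variance $O(n)$. Fix an outcome in which all are within $o(n)$ of their expectations, and lose the surplus ends.
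\end{proof}

The following lemma finishes a plan at almost no loss in \eqref{eq:cost}.

\begin{lemma}\label{lem:complete}
Fix $K$ and a small $\varepsilon>0$, and let the number $n$ of pancakes be large. If all pieces have size at most $K$, the plan can be continued for boundedly many classes until at most $\varepsilon n$ edges remain. The continuation joins no inversion, makes $O(\varepsilon n)$ splits and loses $O(\varepsilon n)$ ends, with absolute implied constants.
\end{lemma}
\begin{proof}
Call a block \emph{loose} if both its ends are free, and \emph{half} if exactly one is. Call an edge \emph{open} if it has a free end. Let $A$ count the held end edges and $B$ the open edges. There are at most $A+B$ pieces of positive size, so at most $B+K(A+B)$ edges remain. Our operations will keep all sizes at most $K$. While more than $\varepsilon n$ edges remain, run a round as follows.

\case{Case 1:} $A\ge\varepsilon B$.

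Each piece meets at most $2K$ held edges. Join at least $A/(4K)$ held end edges on disjoint sets of pieces. This round is balanced, and we put it in one class, losing no ends.

\case{Case 2:} $A<\varepsilon B$.

List the blocks in goal order. Take the maximal runs of consecutive open edges separated by half blocks, and cut them every $\lceil1/\varepsilon\rceil$ edges into \emph{units}. We give a program that inserts exactly the edges of a unit.

If either outer block of the unit is half and its free end belongs to an edge of the unit, split its gap link. Over all units, this takes at most $2A+\varepsilon B\le3\varepsilon B$ splits. All edges of the unit were open before these splits. So the inner blocks held at their minus end precede those held at their plus end. If blocks of the first kind exist, the first outer block is now loose. Join it to them one after another, which keeps it loose. Treat the second kind in the same way from the last outer block. The one remaining edge touches a loose block, and we join it.

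Every join here has a loose block on one side. It is therefore crossing and does not increase the maximum size. Give every operation an independent uniform direction.

Each unit shares a piece with at most some bounded number $\Delta$ of others. Select units independently with probability $p=\varepsilon/\Delta$, and run those that share no piece with another selected unit. Schedule them as in Lemma~\ref{lem:timing}. The roles of newborn ends are independent and uniform, so these ends are handled as in that lemma.

Each end in the pool belongs to exactly one unit. It dies with probability between $(1-\varepsilon)p$ and $p$, with a uniform role, and in a class whose law is nearly the same for all ends. The pool has at most $2B$ ends. For a suitable outcome, we can therefore pair the dying ends and rebalance the pool at a loss of $O(\varepsilon pB)$ ends. The round inserts at least $pB/2$ edges and makes $O(\varepsilon pB)$ splits. Again, all counts have variance $O(n)$.

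\medskip
In either case the round inserts $\Omega(n)$ edges, so there are boundedly many rounds. Summing the losses gives the result.
\end{proof}

\section{Finding Doubles}

To absorb the error $\varepsilon n$ in Theorem~\ref{thm:exec}, we need linearly many doubles. This section finds them, first where many edges are crossing and then where few are.

\subsection{Many Crossing Edges}

A \textbf{bridge} is a gap link with a held crossing edge. Given a bridge $e_0$, read its piece so that such an edge is at $x_0$. Its \textbf{stretch} $e_0,e_1,\dots,e_j$ runs to the next bridge on the right, or to the last gap link if there is no such bridge. Its \textbf{neighbourhood} consists of the stretch and the gap links connected to it by an edge.

An \textbf{adjuster} is a program of reversible joins whose directions can be randomized to give $(\mathbb EV,\mathbb ED)$ any prescribed value in $[-\frac12,\frac12]^2$.

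\begin{lemma}\label{lem:far}
Suppose a stretch has at most $L$ links, and none of them lies in a 2-cycle or has an end with a free partner. Then one of the following holds.
\begin{enumerate}
\item[(i)] A held double is available after at most one held join.
\item[(ii)] There is an adjuster, and there is also a program of joins followed by a double.
\end{enumerate}
These programs have at most $L$ operations, join no inversion, kill no old end, and remove only links of the neighbourhood.
\end{lemma}
\begin{proof}
Every operation below removes a link of the stretch and inserts only edges touching the stretch. Let $w$ be the partner of $x_0$, and let $z$ be the other end of the link containing $w$.

If the partner of $z$ is in the stretch, Lemma~\ref{lem:ops}(b) gives (i) at the link of $w$. If the edge at $y_0$ is unblocked, it gives (i) at $e_0$. If that edge is blocked and ends beyond $e_j$, join a crossing edge of the bridge $e_j$. The edge at $y_0$ becomes crossing and the edge at $x_0$ stays unblocked, so (i) holds again. We may therefore assume that the partner of $z$ is outside the stretch, and that the partner of $y_0$ is $x_i$ with $2\le i\le j$.

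\case{The adjuster.}
Join $x_0w$. Let $e_a$ be the first gap link on the piece of $y_0$. We have $a<i$, since $y_0$ and $x_i$ cannot be in one block. Consider the partner of $x_a$, which lay on the original piece.
\begin{itemize}
\item It is $y_b$ with $a<b<i$. Join this inward edge and repeat with the new first gap link.
\item It is $y_b$ with $b>i$, or it originally lay to the left of $e_a$. The edge is now inward or crossing. Join it, which puts $y_0$ and $x_i$ on different pieces, and then join $y_0x_i$.
\item It is $y_i$. In the original configuration, the flips at $e_a,e_i,e_0$ form a held double, so (i) holds.
\item It is $x_b$ with $b>a$. In the original configuration, joining $x_ax_b$ unblocks $y_0x_i$ and leaves $x_0w$ crossing, so (i) holds.
\end{itemize}
Unless (i) holds, we obtain a program of reversible joins. With uniform directions it has $\mathbb EV=\mathbb ED=0$. The first join contributes $\pm(1,0)$ to $(V,D)$, because $z$ survives and $y_0$ does not. The last contributes $\pm(1,1)$, because it kills $y_0$ and frees $y_i$. Biasing these two directions gives an adjuster.

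\case{The double.}
Start again from the original configuration. If there is no second bridge, join $x_0w$ and apply Lemma~\ref{lem:cash} to the piece of $y_0$.

Otherwise choose an index $a$ as follows. If the edge at $y_j$ is crossing, put $a=j$. If not, the edge at $x_j$ is crossing. By counting, one of $y_0,\dots,y_{j-1}$ has its partner outside $\{x_1,\dots,x_{j-1}\}$. Let $y_a$ be the first, and note that $a\ge1$. If its edge is blocked, that edge ends beyond $e_j$, and we unblock it by joining the edge at $x_j$.

Now join the edge at $y_a$. By the choice of $a$, the links $e_0,\dots,e_{a-1}$ remain, $x_a$ is free, and $x_0w$ is still crossing. If $a=1$, there is a double at $e_0$ by Lemma~\ref{lem:ops}(b) and (d). Otherwise join $x_0w$ and apply Lemma~\ref{lem:cash} to the piece between $y_0$ and $x_a$.
\end{proof}

\subsection{Few Crossing Edges}

A gap link is a \textbf{clan link} if the far ends of the two blocks that it connects are partners. Let $\nu$ be the number of gap links that are not clan links, plus the number of pieces of positive size. Each operation changes $\nu$ by $O(1)$.

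\begin{lemma}\label{lem:near}
There is an absolute $c>0$ with the following property. Let $\Pi$ be a piece. Let $s$ count its gap links that lie in a 2-cycle, or have an end whose partner is free or on another piece. There is a random program on $\Pi$ alone that makes $s$ splits, kills no old end, and has $\mathbb EV=\mathbb ED=0$. It joins at most one inversion per double, and its expected number of doubles is at least $c\,\nu(\Pi)-O(s)$.
\end{lemma}
\begin{proof}
Reversible operations get independent uniform directions unless stated otherwise. Split the $s$ links, and from now on consider only the pancakes of $\Pi$. No 2-cycle remains, and every held end has a held or newborn partner. We will remove all gap links and then join all edges with two newborn ends. Every survivor is then born in one of the splits, so $\mathbb EV=0$.

A \emph{finish} is a sequence of at most two operations, ending in a double, that either has $D=0$ or starts when a mixed crossing edge exists. In the first case we perform it. In the second case we perform it with probability $1/3$, and otherwise join the mixed crossing edge. The sequence has $|D|\le2$, so we can bias the direction of this join to make $\mathbb ED=0$. In particular, a double is a finish if each of its edges with a free end is crossing. We join inversions only within finishes, so the whole program has $\mathbb ED=0$.

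Let $\alpha$ count the mixed edges and $\beta$ the mixed crossing edges. Each operation changes them by $O(1)$, since a piece has only two free ends. A \emph{clan step} joins a mixed crossing edge at $x_1$, in a piece where $u$ is the partner of $x_2$ and the edge at $y_1$ is blocked. It removes the clan link $e_1$ and makes $ux_2$ crossing. It preserves $\nu$ and $\beta$ and does not increase $\alpha$.

\case{Claim.} Suppose a piece has no inward edge, its edge at $x_a$ is crossing, and its edge at $y_a$ is not an inversion. Then we can reach a finish by clan steps and $O(1)$ other joins.

\medskip
Let $w$ be the partner of $x_a$. If the edge at $y_a$ is unblocked, the double at $e_a$ is a finish. Otherwise $e_{a+1}$ exists and the partner of $y_a$ lies beyond it. Let $q$ be the edge at $x_{a+1}$.

\case{Case 1:} $q$ is unblocked, and either $q$ is not an inversion or $w$ is free.

Join $q$. If $q$ was crossing, the edge at $y_a$ becomes crossing, and the edge at $x_a$ stays unblocked because nothing on its left has changed. If $q$ was parallel, $x_aw$ stays crossing, and the partner of $y_a$ is either cut off or turned over. So there is a double at $e_a$. If $w$ was free, the join and the double form a finish. If $w$ was held, any free partner of $x_a$ or $y_a$ is now on another piece, so the double alone is a finish.

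\case{Case 2:} $q$ is blocked.

Join $x_aw$. Now $e_{a+1}$ is the first gap link of its piece and $q$ is crossing. The edge at $y_{a+1}$ is not an inversion, since the new free end $y_a$ has a blocked edge. Repeat the argument with $e_{a+1}$. From the third consecutive occurrence of this case onwards, the join is a clan step.

\case{Case 3:} $q=x_{a+1}v$ and $w$ is held.

The partner of $y_a$ is then held, so the last gap link $e_k$ has $k\ge a+2$. Suppose the partner of $y_k$ is $y_b$ with $b>a$. Joining them separates $v$ from $e_a$. Then either the edge at $y_a$ is crossing or Case 1 applies.

Otherwise join $x_aw$. As there is no inward edge, the edge at $y_k$ is now crossing. The edge at $x_k$ is not an inversion, since $v$ is the partner of $x_{a+1}$. Restart at $e_k$, reading from the right. Case 3 cannot recur, because the far end is now $y_a$ and its edge is blocked. This proves the claim.

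\medskip
While gap links remain, run a \emph{phase} according to the following two cases.

\case{Case A:} there is an inward edge.

Take one with no inward edge inside its span. Joining it would cut off a piece $\Pi'$ with free ends $y$ and $z$. If $y$ or $z$ has a crossing edge, or would have an inversion after the join, Lemma~\ref{lem:ops}(b) or (c) gives a finish. Otherwise join the edge, which does not decrease $\beta$.

If $y$ and $z$ both have free partners, $\alpha$ falls by two, and we end the phase and call it \emph{falling}. If one has a held partner outside $\Pi'$, then $\beta$ rises, and we end the phase and call it \emph{rising}. Otherwise Lemma~\ref{lem:ops}(e) and the claim, applied to $\Pi'$, lead to a finish.

\case{Case B:} there is no inward edge.

Suppose first that no crossing edge has a held end. By Lemma~\ref{lem:ops}(e) there is no mixed edge, so any end edge is held and parallel. If the end dropped by its join would have an inversion, Lemma~\ref{lem:ops}(c) gives a finish. Otherwise make this preparatory join. It creates two mixed edges, at most one inversion and no inward edge. By Lemma~\ref{lem:ops}(e), some crossing edge now has a held end.

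Take a crossing edge with a held end. If the claim applies at one of its held ends, we reach a finish. If it does not and the edge is mixed, the double at its held end is a finish. Otherwise the edge is held, and the other edges at both its links are inversions. This cannot happen directly after the preparatory join. Join the edge, which lowers $\alpha$ by two. The merged piece has as its free ends the free ends of those two inversions, so $\beta$ does not decrease. This phase is also falling.

\medskip
Suppose $f$ phases end with a finish. Each of them changes $\nu$ and $\beta$ by $O(1)$, and raises $\alpha$ by $O(1)$ at most. Since $\beta$ ends at zero, there are $O(f)$ rising phases. Since $\alpha$ starts at most $2s$, there are $O(f+s)$ falling phases. Since $\nu$ ends at zero, $\nu(\Pi)=O(f+s)$. Each finish gives a double with conditional probability at least $1/3$, which completes the proof.
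\end{proof}

\subsection{Stacks with Short Clans}

A stack, viewed as one piece, is \textbf{reduced} if none of its links is a goal edge, no 2-cycle has parallel edges, and no two 2-cycles interleave. The \textbf{error} $E$ of a plan with a pairing is the total number of initial pieces, splits, unpaired born ends and edges never inserted.

\begin{theorem}\label{thm:plan}
For every $m$ there are $\gamma>0$ and $M$ such that the following holds for large $n$. Every reduced stack of $n$ burnt pancakes whose clans have length at most $m$ has a plan and a pairing with at most $M$ classes, $t\ge\gamma n$ doubles, at most $t$ joins of inversions, and $E\le t/100$.
\end{theorem}
\begin{proof}
Choose $\delta$ small in terms of $m$, and put $L=\lceil6/\delta\rceil$. Then choose $\eta$ and $\sigma$ small, with $1/\sigma$ an integer. Finally choose $K$ large and $\varepsilon$ small. Divide the stack into at most $n/K+3$ intervals of length at most $K$, with $1^-$ and $n^+$ free.

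\case{Keeping the pieces small.}
A gap link on a piece of size $k$ is \emph{central} if there are at least $\lfloor\sigma k\rfloor$ gap links on each side of it. At most $2\sigma n$ gap links are not central. The programs in Stages 1 and 2 below remove only central links, use at most $3L$ pieces and kill no old end. After each of their rounds, split every piece of size above $2K$ into pieces with sizes between $K$ and $2K$.

To count these splits, consider
\[
\Phi=\sum_{\text{free ends }z}\log\bigl(1+\min\{K,\text{ size of the piece of }z\}\bigr)\le 2n.
\]
Each split raises $\Phi$ by $2\log(1+K)$. In a program, an old free end on a piece of size $k$ keeps at least $\lfloor\sigma k\rfloor$ gap links on its piece. So a program lowers $\Phi$ by at most $6L\log(1/\sigma)$. There are at most $n$ programs, and hence at most
\[
\frac{1+3L\log(1/\sigma)}{\log(1+K)}\,n
\]
splits. The choice of $K$ makes this an arbitrarily small fraction of $n$.

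\case{Stage 1: the 2-cycles.}
In a reduced stack, each 2-cycle has one inward edge, and their spans are nested or disjoint. Joining any $r$ of these edges in the undivided stack cuts off $r$ pieces. The free ends of each such piece are partners, so it has positive size. Splits only remove links from this picture, so these edges never become blocked.

While at least $3\sigma n$ 2-cycles remain, at least $\sigma n$ have both links central. Join the originally inward edges of $\Omega(n)$ of them, on disjoint sets of pieces, in one round.

The undivided stack has $\nu\ge n/m$. After $r$ such joins, ignoring the initial division and the splits, $\nu\ge\max\{r,\,n/m-O(r)\}$. Thus the stage ends with $\nu=\Omega(n/m)$, where the implied constant is absolute.

\case{Stage 2: the bridges.}
Continue until at least $\eta n$ programs have run in this stage, or fewer than $\delta n$ bridges remain. We use at most $\eta n$ programs per round.

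Call a gap link \emph{damaged} if it is not central, lies in a 2-cycle, or has an end with a free partner. The joins of Stage 1 create no mixed edges. So, by the choice of the constants, at most $\delta n/40$ links are damaged at any time in this stage.

Each link lies in at most three stretches and nine neighbourhoods. If there are $\delta n$ bridges, at least $\delta n/4$ of them therefore have a stretch of length at most $L$ and an undamaged neighbourhood. Choose $\Omega(n)$ of these whose neighbourhoods lie on disjoint sets of pieces, and apply Lemma~\ref{lem:far}.

If at least half satisfy (i), run those programs. Otherwise form groups of $4L+1$ bridges that satisfy (ii). In each group, one runs its program with a double, which has $|V|,|D|\le2L$. The others run adjusters that cancel these values in expectation. Either way, the round is balanced, and at least one program in $4L+1$ makes a double.

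\case{Stage 3: the separate pieces.}
If Stage 2 ran at least $\eta n$ programs, we have $\eta n/(4L+1)$ doubles and skip this stage. Otherwise fewer than $\delta n$ bridges remain, and still $\nu=\Omega(n/m)$. Apply Lemma~\ref{lem:near} to all pieces in one balanced round. It makes at most $2\delta n$ splits and, as $\delta$ is small, $\Omega(n/m)$ doubles.

\medskip
There have been boundedly many rounds, so Lemma~\ref{lem:timing} schedules them with at most $\varepsilon n$ lost ends in total. Complete the plan by Lemma~\ref{lem:complete}. At most $2\varepsilon n$ ends remain in the pool. The splits of Stage 3 are negligible compared with its doubles, by the choice of $\delta$. Every other contribution to $E$ is negligible by the choice of $K$ and $\varepsilon$.
\end{proof}

\section{Long Clans}\label{sec:clans}

This section shows how to lengthen a clan in a finished plan at exactly $3/2$ flips per new pancake. The construction is periodic, in the spirit of the sequences for $-I_n$ in \cite{HS}.

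Call a clan link $\{i^-,(i+1)^+\}$ a \textbf{site} of a plan if it is removed by the join of a crossing edge, and $g_i$ is later inserted by the join of a crossing edge.

\begin{lemma}\label{lem:pump}
Suppose a clan has a site in its interior. Then the plan can be adapted to the stack in which this clan is longer by $4s$ pancakes. This adds two operations, increases $F$ by $6s$, and changes neither $F'$ nor the number of edges never inserted. It can be done in any number of different clans at once, at most tripling the number of classes.
\end{lemma}
\begin{proof}
Shift the labels, and reverse the goal order if necessary, so that the site is $\{1^-,2^+\}$ and is removed by a join $o$ of $g_0$. Let $o'$ be the join of $g_1$. Put $k=4s+2$ and replace $\bar2$ by $\bar2\,\bar3\cdots\bar k$, renumbering the larger pancakes. Write $Z_j=\overline{2j-1}\;\overline{2j}$. Just before $o$, the piece in question is $Y Z_1Z_2\cdots Z_{2s+1}Y'$.

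\case{Step 1: a new operation before $o$.}
Flipping just above $Z_j$ and then just below it moves $\overline{Z_j}$ to the top and restores the rest. Do this for $j=2s,2s-2,\dots,2$. These $2s$ flips give the pieces
\[
S=YZ_1Z_3\cdots Z_{2s+1}Y',\qquad S'=\overline{Z_2}\;\overline{Z_4}\cdots\overline{Z_{2s}}.
\]
They anchor $(4s-1)^+$ and drop $4^-$.

\case{Step 2: modifying $o$.}
Suppose $o$ has $0^+$ on top when it inserts $g_0$. Put $\overline S$ and then $S'$ below the piece of $0^+$. Flip in the middle of $Z_1,Z_2,\dots,Z_{2s+1}$ in turn. Each later odd pair is turned over an even number of times before its turn, and each later even pair is untouched. So the flips insert $g_0,g_2,\dots,g_{4s}$.

If $o$ has the other direction, put $S$ and then $\overline{S'}$ above the piece of $0^+$, and use the opposite order. Either way there are $2s$ extra flips. The pieces are those of the old plan, with $k$ in place of $2$, together with
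\[
X=(4\;5\;2\;3)\,(8\;9\;6\;7)\cdots(4s\;\;4s+1\;\;4s-2\;\;4s-1).
\]
The piece $X$ stays idle until $o'$.

\case{Step 3: modifying $o'$.}
Place $X$ between the two pieces of $o'$. When $1^+$ is on top, flip in the middle of each bracket, from top to bottom, and then make the last flip of $o'$. This inserts $g_1,g_5,\dots,g_{4s+1}$ with $s$ extra flips. For the other direction use $\overline X$.

Let $T_j=(4j\;\;4j+1\;\;4j+2\;\;4j+3)$ for $0<j<s$. Let $T_0$ be $1\,2\,3$ together with whatever is attached at $1^-$. Let $T_s$ be $4s\;\;4s+1\;\;k$ together with whatever is attached at $k^+$. In place of one piece of the old plan, we now have $T_0T_2\cdots$ and $T_1T_3\cdots$.

\case{Step 4: a new operation after $o'$.}
Put $T_1T_3\cdots$ on top and $\cdots\overline{T_2}\;\overline{T_0}$ below it. Flipping just above $\overline{T_0}$ gives $T_2T_4\cdots$ on top and $\cdots\overline{T_3}\;\overline{T_1}\;\overline{T_0}$ below it. Continuing in this way assembles $T_0T_1\cdots T_s$ in $s$ flips. This operation lifts $4^-$ and covers $(4s-1)^+$.

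\medskip
We have added $2s+2s+s+s=6s$ flips. The modified $o$ and $o'$ have their old births and deaths, and the ends $4^-$ and $(4s-1)^+$ form a new pair. To accommodate Steps 1 and 4 for all clans, insert a new class before and after each old class.
\end{proof}

\section{Topology of the Gap Heuristic over a Whole Solution}

We now combine the results, first for burnt pancakes and then for the gap heuristic. The treatment of 2-cycles is related to the work of Labarre and Cibulka on simple permutations \cite{LC}.

\begin{theorem}\label{thm:burnt}
There is an absolute constant $C$ such that $g(n)\le 3n/2+C$ for all $n$.
\end{theorem}
\begin{proof}
\textit{Reducing the stack.}
Contract every link that is a goal edge. A 2-cycle with parallel edges is removed by reversing the interval between its links, which takes three flips:
\[
X_1X_2X_3\to\bar X_2\bar X_1X_3\to X_2\bar X_1X_3\to X_1\bar X_2X_3.
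\]
Two interleaving 2-cycles without parallel edges are removed in six flips:
\begin{align*}
X_1X_2X_3X_4X_5&\to\bar X_1X_2X_3X_4X_5\to\bar X_3\bar X_2X_1X_4X_5\to\bar X_4\bar X_1X_2X_3X_5\\
&\to\bar X_2X_1X_4X_3X_5\to\bar X_3\bar X_4\bar X_1X_2X_5\to X_1X_4X_3X_2X_5.
\end{align*}
These sequences allow two and four contractions, respectively. It is therefore enough to treat a reduced stack $P$.

\case{Shortening the clans.}
By \eqref{eq:minusI}, a clan can be shortened by $4s$ pancakes with at most $6s+C_0$ flips, for an absolute $C_0\ge1$. To do so, bring $4s+1$ interior pancakes to the top, sort them, and return them turned over as one contracted pancake.

Fix an integer $m_0\ge200C_0$. Form $P'$ by deleting a multiple of four pancakes from the interior of each maximal clan longer than $m_0+3$, leaving between $m_0$ and $m_0+3$, and renumbering. No 2-cycle passes through such a clan, so $P'$ is reduced. Let $P'$ have $n$ pancakes and $P$ have $n+4S$.

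If $n$ is below a fixed threshold, shortening all these clans by flips gives $d(P)\le6S+(C_0+3)n$, which suffices. Otherwise take the plan for $P'$ from Theorem~\ref{thm:plan}, with $m=m_0+3$.

\case{Finding sites.}
In a shortened clan, write $c_i=\{i^-,(i+1)^+\}$, and consider the edges $g_i$ for which $c_{i-1}$, $c_i$ and $c_{i+1}$ all lie in the clan. Call $g_i$ \emph{exceptional} if any of the following holds:
\begin{itemize}
\item it is never inserted;
\item it is inserted by a double or as an inversion;
\item $c_i$ is removed by a split or by the initial division.
\end{itemize}
There are at most $3t+E$ exceptional edges.

The links $g_j$ and $c_j$ cannot be present together, since they close a circle. If $g_i$ is not exceptional, then before its insertion $c_i$ was removed by inserting $g_{i-1}$ or $g_{i+1}$. By then $c_{i-1}$ or $c_{i+1}$ was also gone. So $g_i$ has a free end when it is joined. It is not an inversion, and hence it is crossing.

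Three consecutive edges that are not exceptional therefore give a site at the middle link. A shortened clan with no interior site has at least $m_0/4$ exceptional edges. There are thus at most $4(3t+E)/m_0$ such clans.

\case{Counting flips.}
Shorten these clans in $P$ by flips, and use Lemma~\ref{lem:pump} for the others. Execute the resulting plan by Theorem~\ref{thm:exec} with $\varepsilon=\gamma/4$. If $r$ edges are never inserted, finish sorting with $3(r+1)$ flips. By \eqref{eq:cost},
\[
d(P)\le 6S+\frac{3n}2-\frac t2+7E+\frac{4C_0(3t+E)}{m_0}+\frac{\gamma n}4.
\]
Since $E\le t/100$, $m_0\ge200C_0$ and $t\ge\gamma n$, the last three terms total less than $t/2$. Hence $d(P)\le\frac32(n+4S)$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every pancake state satisfies
\[
h^*(\pi)\le\tfrac32\,h^G(\pi)+C.
\]
For every $h\ge2$, some FG state with $h$ gaps has $h^*(\pi)\ge\lfloor3(h+1)/2\rfloor$. Consequently $W(h)=3h/2+O(1)$ and $g(n)=3n/2+O(1)$.
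\end{theorem}
\begin{proof}
A state with $h$ gaps has $h$ strips above the sorted strip that contains the plate. Regard each as a burnt pancake, turned over if the strip descends, and orient singletons arbitrarily. Sorting this burnt stack sorts $\pi$, so Theorem~\ref{thm:burnt} gives the upper bound.

For the lower bound, take the FG state with $h$ strips of length $3h+2$. An optimal solution has at most $3h$ flips, and each flip separates one pair of neighbours. So every strip contains a neighbouring pair that is never separated. Keep one such pair from each strip, regard it as a burnt pancake, and delete everything else. The solution then sorts $-I_h$, and \eqref{eq:minusI} applies.
\end{proof}

\section{Conclusion}

A single exit of the gap heuristic can require two extra flips. We have shown that a whole solution needs at most half an extra flip per gap, plus an absolute constant, and that FG states attain this rate. The same argument determines the diameter of the burnt pancake graph up to an additive constant.

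The constant depends on the threshold in Proposition~\ref{prop:qsw}, and we have not estimated it. We also leave open whether any $k<h^G(\pi)$ gaps' worth of progress, meaning a decrease of $h^G$ by $k$, can always be made in $3k/2+O(1)$ flips.

\end{document}
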